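# The Price of Free Choice: Efficient Treatment Effect Estimation from Self-Selected Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

When participants pick their own treatment, an experimenter can influence them only by paying. We determine the best accuracy that any adaptive bonus mechanism can reach on a given budget, for any number of arms and under arbitrary unobserved confounding. The asymptotic local minimax risk is the value of a convex screening problem. Under a density and a moment condition, a single mechanism attains it with one policy switch and no model of choices or outcomes, and its estimator is exactly unbiased. We solve the screening problem in closed form for two arms with log-concave preferences. With more arms, private information is multidimensional. For every random utility model with independent shocks, we give a formula for the optimal risk, up to constants free of the number of arms and of the preference distribution, and a simple menu that achieves it. Tailoring offers to stated preferences has no value with two arms, but can reduce the risk by a factor of order $J$ with $J$ arms.

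## 1 INTRODUCTION

Randomized assignment is the standard way to measure an average treatment effect (ATE), but it presupposes that participants accept their assignment. A platform that releases several beta versions of a product usually cannot insist. Users take the version they like, for reasons that also affect their outcomes. The platform's only lever is a bonus, paid from a limited budget.

[Li et al., 2026] formalize this problem for two arms with logit or probit choice. They optimize a bonus that is a deterministic function of covariates, and learn it with $O(\log n)$ policy updates. Under unobserved confounding, their confidence interval keeps a bias term that does not shrink with $n$. Random bonuses with unbounded support do identify the ATE ([Heckman and Vytlacil, 2005]), but identification at infinity does not give root-$n$ accuracy ([Chamberlain, 1986]). Recent design work optimizes worst-case intervals over posted incentives ([Chavez, 2026]) or restricts the confounding ([Oprescu et al., 2025]). This leaves a basic question open:

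*If participants always have the last word on their treatment, how accurately can any mechanism estimate treatment effects on a given budget, and what does a good mechanism look like?*

We prove an **efficiency bound over all mechanisms and all estimators** (Theorem 3.1) and then evaluate it. Our main structural result, Theorem 3.4, covers any number of arms with independent utilities of arbitrary shape. It separates two obstacles. The costs of **aversions** to different arms add in $\ell_1$, whatever the mechanism. The costs of **attachments** add only in $\ell_2$, because a small loyalty bonus makes participants reveal their favorite. Under logit choice, the inverse propensity score in the usual variance formula is replaced by its logarithm.

Our mechanisms ask for a valuation before drawing a random price. This device is due to [Becker et al., 1964] and was brought to trials by [Chassang et al., 2012] and [Berry et al., 2020]. The closest optimality results concern the purchase of survey data. [Roth and Schoenebeck, 2012] and [Chen et al., 2018] minimize the worst-case variance of the Horvitz–Thompson estimator when a scalar private cost has a known distribution. Our two-arm formula is the counterpart of their rule, which rests on the virtual costs of [Myerson, 1981].

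That reduction is unavailable with three or more arms. There we follow the approximation approach of multidimensional pricing ([Chawla et al., 2015]), for an objective that diverges when an arm is rarely sampled. We borrow the median threshold of [Samuel-Cahn, 1984]. The insight that a right to withdraw limits screening appears in [Krähmer and Strausz, 2015] and [Haberman et al., 2025].

The optimal mechanism depends on the unknown population, which raises a second question:

*Can the bound be attained with no prior knowledge of preferences or outcomes?*

For surveys with bounded scalar costs, [Chen and Zheng, 2019] come within a constant factor of their benchmark. When treatments can be assigned, a pilot suffices for efficiency ([Hahn et al., 2011], [Armstrong, 2022]). We show that the same holds under self-selection: **one policy switch attains the exact constant**, without assumptions on nuisance estimation rates (Theorem 4.2). The resulting confidence interval covers the true ATE and has no bias term.

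## 2 PROBLEM FORMULATION

### 2.1 Self-selection Experiment

There are $J\ge2$ arms. A participant has observed covariates $X$ in a Euclidean space and private utilities $\theta\in\mathbb R^J$, measured in money. Write

$$M=\max_k\theta_k,\qquad M_j=\max_{k\ne j}\theta_k,\qquad r_j=M-\theta_j,\qquad R=\max_j r_j .$$

Thus $r_j$ is the smallest bonus that makes arm $j$ acceptable, and an arm with $r_j=0$ is a favorite.

We say that **shocks are independent** if, given $X$, the $\theta_j$ are independent with continuous distribution functions. Logit and independent probit are examples. We assume this only where stated.

### 2.2 Data Generating Process

The $n$ participants arrive in sequence. Their vectors $(X,\theta,Y(1),\dots,Y(J))$ are i.i.d. with law $P$, and $Y(j)\in[0,1]$. The dependence between utilities and outcomes is unrestricted. A participant who takes arm $W$ reveals $Y=Y(W)$, so bonuses affect outcomes only through the choice.

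Fix a matrix $C$ with columns $C_1,\dots,C_J\in\mathbb R^d$. The target is

$$\tau=\sum_jC_j\,\mathbb E[Y(j)],$$

and the loss is squared Euclidean error. The ATE is the case $C=(1,-1)$, and $C=I$ gives all arm means. Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $Y(j)$ given $(X,r)$, and put $V_0=\mathbb E|C\mu-\tau|^2$.

### 2.3 Incentive Mechanisms

After seeing $X_i$ and all earlier data, the experimenter may hold any dialogue with participant $i$, using questions, menus and lotteries. The dialogue ends with a bonus vector $p\in[0,\infty)^J$. The participant then freely takes an arm $W\in\arg\max_j(\theta_j+p_j)$ and collects $p_W$. Expected total payments may not exceed $nb$, where $b>0$ is fixed.

Participants know the rules of their dialogue and maximize expected utility. We assume that an optimal strategy with finite value exists. Their behavior depends on their private data only through $r$, measurably and possibly with independent randomization.

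An **offer** is a pair $(A,\Pi)$ consisting of an arm and a nonnegative bonus for it. A **rule** assigns to each $(x,r)$, measurably, a law of offers with finite mean such that

$$\Pi\ge r_A\ \text{ a.s.},\qquad w(x,r):=\mathbb E_{x,r}[\Pi-r_A]\ \ge\ \mathbb E_{x,r'}[(\Pi-r_A)_+]\quad\text{for all } r'. \tag{1}$$

Every dialogue induces a rule, with $A$ the arm taken and $\Pi$ the bonus collected. Indeed, type $r$ can imitate $r'$ and then take either the arm that $r'$ would take or its own favorite. Conversely, every rule can be run as a menu.

A rule has propensities $q_j(x,r)=\mathbb P_{x,r}(A=j)$, cost $c(x,r)=\mathbb E_{x,r}[\Pi]$ and rent $w$. Mixtures of rules are rules. The **null rule** pays nothing.

## 3 OPTIMAL INCENTIVE MECHANISM

### 3.1 Estimator and Efficiency Bound

Once $r$ is reported truthfully, the chosen arm is independent of the potential outcomes given $(X,r)$, with known propensities. For any $f(X,r)\in[0,1]^J$, consider the augmented inverse probability weighted score

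$$\varphi=Cf+C_W\frac{Y-f_W}{q_W}. \tag{2}$$

It has mean $\tau$ whenever all $q_j>0$. Conditioning on $(X,r)$ gives

$$V(q)\le\mathbb E|\varphi-\tau|^2\le V(q)+\sum_j|C_j|^2\,\mathbb E\frac{(\mu_j-f_j)^2}{q_j},\qquad V(q):=V_0+\sum_j|C_j|^2\,\mathbb E\frac{\sigma_j^2}{q_j}. \tag{3}$$

With the convention $0/0=0$, define the convex program

$$V^*(b)=\inf\{V(q):\ q\text{ comes from a rule with }\mathbb E[c]\le b\}.$$

Let $\mathcal N_\delta(P)$ contain the laws under which each $(X,r,Y(j))$ has a density in $[1-\delta,1+\delta]$ relative to its law under $P$. Let $\mathcal R_n(P,\delta)$ be the minimax risk over $\mathcal N_\delta(P)$. The infimum runs over all estimators and all mechanisms that respect the budget throughout $\mathcal N_\delta(P)$, including those tailored to $P$.

**Theorem 3.1.** *[Efficiency Bound] If $V^*(b)<\infty$, then for every $\delta>0$,*

$$\liminf_{n\to\infty} n\,\mathcal R_n(P,\delta)\ge V^*(b).$$

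Section 4 attains this bound. The dialogue is essential for that. Call a mechanism **posted** if it only announces $p$ and records $(X,p,W,Y)$. It may be random, personalized and adaptive.

**Proposition 3.2.** *Suppose that shocks are independent, $r_1$ is unbounded given $X$, $C_1\neq0$, and under $P$ the outcome $Y(1)$ is a fair coin independent of $(X,\theta)$. Then $n$ times the minimax risk of posted mechanisms over $\mathcal N_\delta(P)$ tends to infinity.*

### 3.2 Two Arms: Equal Derivatives in Virtual Prices

Let $J=2$, $C=(1,-1)$ and $q=q_1$. Suppose that, given $X$, the gap $\Delta=\theta_1-\theta_2$ has distribution function $F$ and a positive density $F'$. Define the virtual price

$$\psi(s)=s+\frac{F(s)}{F'(s)}\quad(s>0),\qquad \psi(s)=s-\frac{1-F(s)}{F'(s)}\quad(s<0).$$

A **random threshold** draws $T$ from a law depending only on $X$. It offers $|T|$ for arm 1 if $T<0$, and $T$ for arm 2 otherwise.

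**Theorem 3.3.** *Every rule is matched in propensity almost surely, at no greater cost, by a random threshold. Suppose also that $F'$ is log-concave, that $\sigma_1,\sigma_2>0$ depend only on $X$, and that $\mathbb E\sqrt{|\psi(\Delta)|}<\infty$. Then $V^*(b)$ is attained by the threshold whose distribution function $q$ solves*

$$\frac{\sigma_2^2}{(1-q(s))^2}-\frac{\sigma_1^2}{q(s)^2}=\lambda\,\psi(s),$$

*where the constant $\lambda>0$ exhausts the budget.*

With two arms, the participant's report is therefore needed for the estimator but not for the offer.

### 3.3 Many Arms: Aversion and Attachment

For a random variable $Z\ge0$, define

$$\rho(Z)=\int_0^\infty\sqrt{\mathbb P(Z>t)/t}\;dt .$$

Work conditionally on $X$, and let $m$ be the smallest median of $M$. The **aversion** to arm $j$ is $Z_j^-=(m-\theta_j)_+$, and the **attachment** to it is $Z_j^+=(\theta_j-m)_+$. Set

$$\Lambda^-=\sum_j\rho(Z_j^-),\qquad \Lambda^+=J\Big(\sum_j\rho(Z_j^+)^2\Big)^{1/2},\qquad \Lambda(X)=\Lambda^-+\Lambda^+ .$$

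**Theorem 3.4.** *[Price of Free Choice] Suppose that shocks are independent, $|C_j|=1$ and $\sigma_j^2\ge\sigma^2>0$ for all $j$. Then for every $J\ge2$ and $b>0$,*

$$\sigma^2\max\Big\{J^2,\ \frac{(\mathbb E\Lambda)^2}{101^2\,b}\Big\}\ \le\ V^*(b)\ \le\ 13J^2+\frac{72\,(\mathbb E\Lambda)^2}{b}.$$

The term $J^2$ is the risk of a randomized trial, and $(\mathbb E\Lambda)^2/b$ is the price of free choice.

The upper bound is achieved by a **loyalty menu** with $J$ items. Item $k$ pays a small bonus for arm $k$ half of the time. Occasionally it offers instead a large random bonus for some arm $j$, calibrated to the aversion to $j$ and the attachment to $k$. The lower bound shows that no dialogue improves on this menu by more than a constant factor. Its key step is that a participant who may decline any single offer earns a separate rent on each arm.

**Corollary 3.5.** *In Theorem 3.4, let $\theta_j=v_j(X)+\alpha_j$ with i.i.d. standard Gumbel shocks, and let $e_j=\exp(v_j)/\sum_k\exp(v_k)$. Then, with constants depending only on $\sigma$,*

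$$V^*(b)\asymp J^2+\frac1b\Big(\sum_j\mathbb E\sqrt{\log(2/e_j(X))}\Big)^2 .$$

For two arms with a constant utility gap $g>b$, the best deterministic bonus of [Li et al., 2026] leaves a variance of order $e^{g-b}$, in addition to its bias. Here the whole risk has order $1+(1+g)/b$. They charge for offered rather than collected bonuses, and the loyalty menu meets that stricter budget too.

Call a dialogue **report-blind** if the law of $p$ does not depend on what the participant says. Such dialogues are optimal for two arms, but not in general.

**Proposition 3.6.** *For every $J$ there is a model satisfying the assumptions of Theorem 3.4 in which $V^*(1)=O(J^3)$, while every report-blind dialogue of expected cost at most 1 has $V(q)=\Omega(J^4)$.*

## 4 LEARNING TO INCENTIVIZE WITH ONE SWITCH

We now drop independence and assume no knowledge of $P$. The algorithm has three ingredients.

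A **safety offer** picks a uniform arm and an independent bonus with survival function

$$G(t)=\frac1{(1+t)\log^2(e+t)} .$$

The bonus has a finite mean $h$, and the resulting propensities satisfy $q_j^0\ge G(R)/J$.

A **finite menu** is a finite list of items, each a finitely supported law of offers with rational bonuses and probabilities. A **candidate** consists of a rational $\gamma\in(0,1]$, a finite menu depending on $x$, and a function $f(x,r)\in([0,1]\cap\mathbb Q)^J$. The last two must be constant on the cells of finite partitions from the algebra generated by rational boxes. There are countably many candidates. Enumerate them, starting with one that has the null menu and $\gamma\le b/(2h)$.

To **run** a candidate, proceed as follows.

1. Ask for a report $\hat r\ge0$ with $\min_j\hat r_j=0$.
2. With probability $\gamma$, draw a safety offer $(A,\Pi)$. Otherwise draw the offer from the first menu item that is best for $\hat r$.
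3. Predict arm $A$ if $\Pi\ge\hat r_A$, and the first reported favorite otherwise.
4. Present the offer with an extra bonus $1/n$ on the predicted arm, and let the participant choose.

Below, $q$ and $c$ are the candidate's propensities and cost under truthful reporting, excluding the extra bonus. They are known functions of $(x,r)$.

**Algorithm 1** One-Switch Mechanism

> **Input:** $n$, $b$, $C$. Set $N=\lceil\sqrt n\rceil$, $\ell=\lfloor\log n\rfloor$ and $L=n^{1/20}$.
>
> 1. Run a candidate with $\gamma=1$ on the first $N$ participants.
> 2. Among the first $\ell$ candidates, keep those with $\gamma\ge1/\ell$ and menu bonuses at most $\ell$.
> 3. For each, compute the pilot average $\hat c$ of $c(X,r)$ and the pilot average $\hat S$ of $\mathbf 1\{R\le L\}\,(q_W/q_W^0)\,|\varphi|^2$, with $\varphi$ from (2).
> 4. Select the candidate minimizing $\hat S$ subject to $\hat c\le b-2/\ell$, and run it on the remaining participants.
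>
> **Output:** the average $\hat\tau$ of $\varphi$ over those $n-N$ participants.

**Proposition 4.1.** *For all $n\ge n_0(b,J,C)$ and every $P$, truthful reporting is uniquely optimal, the budget is respected, and $\hat\tau$ is unbiased.*

**Theorem 4.2.** *Suppose that $\theta$ has a density given $X$ and that $\mathbb E[R\log^3(e+R)]<\infty$. Then $V^*(b)<\infty$, and Algorithm 1 satisfies*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal N_\delta(P)}n\,\mathbb E_Q|\hat\tau-\tau(Q)|^2=V^*(b).$$

Together with Theorem 3.1, this identifies $V^*(b)$ as the exact local minimax constant. The moment condition is nearly necessary. In the setting of Theorem 3.4 without covariates, $V^*(b)<\infty$ forces $\mathbb E R<\infty$, by (4) below.

**Theorem 4.3.** *Under the same assumptions, let $\tau$ be scalar with $V^*(b)>0$, and let $\hat V$ be the sample variance of the scores. Then $\sqrt n(\hat\tau-\tau)\Rightarrow N(0,V^*(b))$ and $\hat V\to V^*(b)$ in probability. Hence $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$.*

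## 5 CONCLUSION

Under a mild tail condition, any positive budget per participant removes self-selection bias entirely. We have found the smallest variance at which this can be done and shown that it can be reached without prior knowledge. For independent shocks, a menu with one item per arm is optimal up to a constant.

The results assume that participants know their utilities and respond optimally. They exclude fees, binding contracts and outcome-dependent payments. The constants in Theorem 3.4 are not optimized. Theorem 4.2 gives no convergence rate, so in practice the enumeration should be replaced by a structured family such as the loyalty menus.

# Supplementary Materials

## A Necessary Tools

We use two published inequalities.

**Van Trees inequality** ([Gill and Levit, 1995]). Consider a model indexed by $t$ in a ball of $\mathbb R^d$, with Fisher information $I(t)$. Suppose its likelihood ratio is bounded away from zero, bounded, and smooth in $t$ with bounded gradient. Let $\tau(t)\in\mathbb R^d$ be smooth, and let $\pi$ be a smooth density supported inside the ball with $I_\pi=\int|\nabla\pi|^2/\pi<\infty$. Then every estimator satisfies

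$$\int\mathbb E_t|\hat\tau-\tau(t)|^2\pi(t)\,dt\ \ge\ \frac{(\int\operatorname{div}\tau\ \pi)^2}{\int\operatorname{tr}I\ \pi+I_\pi}.$$

**Harris inequality** ([Harris, 1960]). For independent real random variables, a coordinatewise increasing event and a coordinatewise decreasing event have nonpositive covariance.

We also need two lemmas.

**Lemma A.1.** *Let $Z\ge0$.*

*(i) If $0\le Z'\le a+Z$ for a constant $a\ge0$, then $\rho(Z')\le2\sqrt a+\rho(Z)$.*

*(ii) If $D\ge0$ is nonincreasing on $(0,\infty)$, then $\rho(Z)^2\le16\int_0^\infty D\cdot\mathbb E[\mathbf 1\{Z>0\}/D(Z)]$ whenever both factors are finite.*

*(iii) If $\rho(Z)<\infty$, there is a measure $\nu$ on $(0,\infty)$ with $\int t\,d\nu\le1$ and $\mathbb E[\mathbf 1\{Z>0\}/\nu[Z,\infty)]\le6\rho(Z)^2$.*

*Proof.* For (i), split the integral at $a$ and shift the second part.

For $i\in\mathbb Z$ let $\pi_i=\mathbb P(2^{i-1}<Z\le2^i)$, and put $\Sigma=\sum_i\sqrt{2^i\pi_i}$. We have $\sqrt{\mathbb P(Z>t)}\le\sum_{2^i>t}\sqrt{\pi_i}$ for all $t>0$, and $\mathbb P(Z>t)\ge\pi_i$ on $(2^{i-2},2^{i-1}]$. Integrating gives

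$$(\sqrt2-1)\Sigma\le\rho(Z)\le2\Sigma,\qquad\text{and also}\qquad \mathbb EZ\le\Sigma^2. \tag{4}$$

By Cauchy–Schwarz, $\Sigma^2\le\sum_i2^iD(2^{i-1})\cdot\sum_i\pi_i/D(2^{i-1})$. The first factor is at most $4\int D$, and the second is at most the expectation in (ii). This proves (ii).

For (iii), give $2^i$ the mass $\sqrt{\pi_i/2^i}/\Sigma$, or take $\nu=0$ if $\Sigma=0$. The expectation is then at most $\Sigma^2\le6\rho(Z)^2$. □

**Lemma A.2.** *Fix $x$ and a rule, and regard $q$, $c$ and $w$ as functions of $\theta$. Write $w=\sum_jw_j$, where $w_j(\theta)=\mathbb E_\theta[(\Pi-r_j)\mathbf 1\{A=j\}]\ge0$.*

*(i) The function $u=M+w$ is convex with subgradient $q$, and $c=w+q\cdot r=u-q\cdot\theta$.*

*(ii) If $\theta_j\le M_j$, then $w_j(\theta)\ge\int_{-\infty}^{\theta_j}q_j(s,\theta_{-j})\,ds$.*

*(iii) For every $\theta$, $\ 2w(\theta)\ge\sum_j\int_{-\infty}^{\min(\theta_j,M_j)}q_j(s,\theta_{-j})\,ds$.*

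*(iv) If $M\le y$, then $w(\theta)\ge\int_y^\infty(1-q_k(s,\theta_{-k}))\,ds$ for each $k$.*

*Proof.* (i) We have $u(\theta)=\mathbb E_\theta[\theta_A+\Pi]$, which gives the identities. By (1),

$$u(\theta')\ge\mathbb E_\theta[\theta'_A+\Pi]=u(\theta)+q(\theta)\cdot(\theta'-\theta).$$

In particular, $q_j$ is nondecreasing in $\theta_j$ and integrates to $u$ along that coordinate.

For the other parts, note that (1) also implies

$$w(\theta)\ \ge\sum_{j:\ r_j(\theta)\le r_j(\theta')}w_j(\theta')\qquad\text{for all }\theta,\theta'. \tag{5}$$

(ii) Lowering $\theta_j$ to $z$ changes neither $M$ nor the other $r_k$. So (5) gives $w(z,\theta_{-j})\ge w(\theta)-w_j(\theta)$, while (i) gives $w(\theta)-w(z,\theta_{-j})=\int_z^{\theta_j}q_j$. Let $z\to-\infty$.

(iii) By (ii), the terms with $\theta_j\le M_j$ sum to at most $w(\theta)$. At most one arm has $\theta_j>M_j$. For that arm, (5) gives $w(\theta)\ge w_j(M_j,\theta_{-j})$, and (ii) applies at $(M_j,\theta_{-j})$.

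(iv) Write $\theta^z=(z,\theta_{-k})$ for $z\ge y$. Since $r_j(\theta)\le r_j(\theta^y)$ for $j\ne k$, (5) gives $w(\theta)\ge w(\theta^y)-w_k(\theta^y)$. Since $r_k(\theta^z)=0$, it also gives $w(\theta^z)\ge w_k(\theta^y)$. Therefore

$$w(\theta)\ge w(\theta^y)-w(\theta^z)=\int_y^z(1-q_k).$$

Let $z\to\infty$. □

## B Proof of Theoretical Results

### B.1 Proof of Theorem 3.1

**Step 1: A direction that is hard for every rule.** Let $\mathcal Q$ be the convex set of propensities of rules with $\mathbb E c\le b$. Put $\omega_j=|C_j|^2\sigma_j^2$ and, for $\varepsilon>0$,

$$V_\varepsilon(q)=V_0+\sum_j\mathbb E\frac{\omega_j}{q_j+\varepsilon}.$$

This functional is convex and continuous in $L^2(P)$. It therefore attains $v_\varepsilon=\inf_{\mathcal Q}V_\varepsilon$ at some $q^\varepsilon$ in the closure of $\mathcal Q$. Set $g_j=1/(q_j^\varepsilon+\varepsilon)$, which is bounded. First-order optimality and $q_j^\varepsilon g_j\le1$ give

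$$V_0+\sum_j\mathbb E[\omega_jg_j^2q_j]\ \le\ V_0+\sum_j\mathbb E[\omega_jg_j]=v_\varepsilon\qquad\text{for all }q\in\mathcal Q. \tag{6}$$

Let $a=C\mu-\tau$. For $|t|\le\kappa$, define $Q_t$ by multiplying the law of $(X,r)$ by $1+t\cdot a$, and the conditional law of $Y(j)$ by $1+(t\cdot C_j)g_j(y-\mu_j)$. For small $\kappa$, these laws lie in $\mathcal N_\delta(P)$. Moreover,

$$\tau(Q_t)=\sum_jC_j\,\mathbb E\big[(1+t\cdot a)\big(\mu_j+(t\cdot C_j)g_j\sigma_j^2\big)\big],$$

so $\operatorname{div}\tau=v_\varepsilon+O(\kappa)$.

**Step 2: Information.** Reveal every $r_i$ to the estimator. The conditional laws of the dialogues do not involve $t$, so the likelihood ratio is

$$\prod_{i\le n}(1+t\cdot a_i)\big(1+(t\cdot C_{W_i})\,g_{W_i}(Y_i-\mu_{W_i})\big).$$

The scores of the successive factors are martingale differences. Hence

$$\operatorname{tr}I(t)\le n(1+O(\kappa))\Big(V_0+\sum_j\mathbb E_P[\omega_jg_j^2\bar q_j]\Big),$$

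where $\bar q$ comes from averaging the mechanism's rules over $i$ and over histories under $Q_t$.

This average satisfies (1). Its cost is at most $b$ under $Q_t$, and so at most $(1+O(\kappa))b$ under $P$. By (1), rents are 1-Lipschitz in $r$ for the maximum norm. Thus the average has finite mean at every $r$ for almost every $x$, and we use the null rule at the other $x$.

Mixing with the null rule with weight $O(\kappa)$ gives an element of $\mathcal Q$ that dominates $(1-O(\kappa))\bar q$. By (6), $\operatorname{tr}I(t)\le n(1+O(\kappa))v_\varepsilon$, uniformly over mechanisms. Apply the van Trees inequality and let $n\to\infty$, then $\kappa\to0$. This gives $\liminf n\mathcal R_n\ge v_\varepsilon$.

**Step 3: Removing $\varepsilon$.** Fix $q^\circ\in\mathcal Q$ with $V(q^\circ)<\infty$. For $q\in\mathcal Q$ and $s\in(0,1)$,

$$V^*(b)\le V((1-s)q+sq^\circ)\le\frac{V_\varepsilon(q)}{1-s}+\sum_j\mathbb E\frac{\omega_j\mathbf 1\{sq_j^\circ<\varepsilon\}}{sq_j^\circ}.$$

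Take the infimum over $q$. The last sum vanishes as $\varepsilon\to0$, by dominated convergence. Letting $s\to0$ gives $\lim_{\varepsilon\to0}v_\varepsilon\ge V^*(b)$. □

### B.2 Proof of Proposition 3.2

Fix $T>0$ and let $\pi(X)=\mathbb P(r_1>T\mid X)$. Choose $\varepsilon>0$ with $\mathbb P(\pi\ge\varepsilon)\ge1/2$, and put $g=\mathbf 1\{r_1>T,\ \pi\ge\varepsilon\}/\pi$. Let $Q$ change the success probability of $Y(1)$ to $1/2+tg$, where $t^2=T/(8nb)$. For large $n$ we have $Q\in\mathcal N_\delta(P)$, and $|\tau(Q)-\tau(P)|\ge|C_1|t/2$.

Given $X$, $p$ and $W=1$, the success probability changes by $t\,\mathbb E[g\mid X,p,W=1]$. This is zero if $p_1\le T$. Otherwise it is at most $t$ by the Harris inequality, because $\{W=1\}$ is increasing and $\{r_1>T\}$ is decreasing in $(\theta_1,-\theta_{-1})$.

The expected number of participants who collect more than $T$ is at most $nb/T$. By the chain rule, the Kullback–Leibler divergence of the data under $Q$ from the data under $P$ is at most $4t^2nb/T=1/2$. Le Cam's two-point bound gives a risk of at least a universal constant times $|C_1|^2T/(nb)$. Since $T$ is arbitrary, the claim follows. □

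### B.3 Proof of Theorem 3.3

Fix $x$. Let $D(s)$ be the probability of the less preferred arm, so that $D=q$ for $s<0$ and $D=1-q$ for $s>0$. At $\Delta=0$, Lemma A.2(ii) applies to both arms and gives $w(0)\ge\int_{\mathbb R}D$. Lemma A.2(i) gives $w(s)=w(0)-|\int_0^sD|$ and $c(s)=w(s)+|s|D(s)$. By Tonelli's theorem, conditionally on $X$,

$$\mathbb E c\ \ge\ \mathbb E[|\Delta|D(\Delta)]+\int_0^\infty DF+\int_{-\infty}^0D(1-F)=\mathbb E[|\psi(\Delta)|D(\Delta)]. \tag{7}$$

Since $q$ is nondecreasing and $\int D<\infty$, it agrees almost everywhere with a distribution function. A threshold with that law has the same propensities and $w(0)=\mathbb E|T|=\int D$. It thus attains equality in (7), which proves the first claim.

For the second, the stated equation gives the pointwise minimizer of the Lagrangian

$$\frac{\sigma_1^2}q+\frac{\sigma_2^2}{1-q}+\lambda\psi(s)(\mathbf 1\{s>0\}-q).$$

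Log-concavity makes $\psi$ increasing, with limits $\pm\infty$. So this minimizer is a distribution function.

The equation also implies $D\le(\lambda|\psi|)^{-1/2}$. By dominated convergence, the cost is finite, continuous in $\lambda$, and tends to zero as $\lambda\to\infty$. As $\lambda\to0$, $D$ has a positive limit that is constant on each half-line. The cost then diverges, by (7) and Fatou's lemma. Some $\lambda$ therefore has cost exactly $b$, and its Lagrangian minimizer is optimal. □

### B.4 Proof of Theorem 3.4

Steps 1 to 4 are conditional on $X=x$. Write $\rho_j^\pm=\rho(Z_j^\pm)$.

**Step 1: The loyalty menu.** Suppose $\Lambda<\infty$ and fix $s>0$. Let $\nu_j^\pm$ be the measures that Lemma A.1(iii) gives for $Z_j^\pm$. On $[s,\infty)$, define

$$\lambda_{kj}=\frac1J\delta_s+\frac{s\rho_j^-}{\Lambda^-}\,\nu_j^-+\frac sJ\,\nu_k^+ .$$

Then $\sum_j\int t\,d\lambda_{kj}\le3s$, so the total mass over $j$ is at most 3. Item $k$ is the following lottery:

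- with probability $1/2$, offer $s$ for arm $k$;
- with probability $\lambda_{kj}(dt)/48$, offer $4t$ for arm $j$;
- otherwise offer nothing.

The expected bonus of the second kind is at most $s/4$, so each item costs at most $s$. The item of a favorite arm yields a rent of at least $s/2$. An item $k$ with $r_k\ge s$ yields at most $s/4$. Hence the chosen item $k$ has $r_k<s$, and

$$r_j=r_k+\theta_k-\theta_j\le3z,\qquad z=\max\{s,Z_j^-,Z_k^+\}.$$

All offers for $j$ with $t\ge z$ are accepted, so $q_j\ge\lambda_{kj}[z,\infty)/48$. Considering which term attains $z$, and bounding the term of the chosen item by a sum over all items, we get

$$\frac1{48q_j}\le J+\frac{\Lambda^-\,\mathbf 1\{Z_j^->0\}}{s\rho_j^-\,\nu_j^-[Z_j^-,\infty)}+\frac Js\sum_k\frac{\mathbf 1\{Z_k^+>0\}}{\nu_k^+[Z_k^+,\infty)} .$$

Taking expectations and summing over $j$ gives

$$\sum_j\mathbb E\frac1{q_j}\le48J^2+\frac{288\Lambda^2}s. \tag{8}$$

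For the lower bound, take any rule for which $\bar c=\mathbb E c$ and $\bar v=\sum_j\mathbb E[1/q_j]$ are finite, and put $B=\sqrt{\bar c\bar v}$. We show that $\Lambda\le101B$. Let $a_j$ and $a_j'$ be the smallest medians of $\theta_j$ and $M_j$, and let $l_j=\min(a_j,a_j')\le m$.

**Step 2: Typical aversions.** Since $c\ge q\cdot r$, Cauchy–Schwarz gives $\sum_j\mathbb E\sqrt{r_j}\le B$.

By independence, $\mathbb P(\theta_j\le m)\,\mathbb P(M_j\le m)=1/2$. So at least one of $\theta_j$ and $M_j$ exceeds $m$ with probability at least $1/4$. Call $j$ regular if $\mathbb P(M_j>m)\ge1/4$ and $a_j\le a_j'$.

If $j$ fails the first condition, then every $k\ne j$ satisfies it, because $M_k\ge\theta_j$. If $j$ fails the second, then $a_k'\ge a_j>a_j'\ge a_k$ for every $k\ne j$. Thus at most two arms are irregular.

For a regular arm,

$$\mathbb P(r_j\ge m-l_j)\ge\mathbb P(M_j>m)\,\mathbb P(\theta_j\le a_j)\ge1/8 .$$

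For an arbitrary arm, one of $\theta_j,M_j$ exceeds $m$ with probability at least $1/4$, and one is at most $l_j$ with probability $1/2$. If these are different variables, then $|\theta_j-M_j|\ge m-l_j$ with probability at least $1/8$. If they are the same variable, conditioning on the other shows that $|\theta_j-M_j|\ge(m-l_j)/2$ with probability at least $1/4$. In both cases $\mathbb P(R\ge(m-l_j)/2)\ge1/8$. Therefore

$$\sum_j\sqrt{m-l_j}\le8\sum_j\mathbb E\sqrt{r_j}+16\sqrt2\,\mathbb E\sqrt R\le31B. \tag{9}$$

**Step 3: Rare aversions.** Let $I_j=\int_{-\infty}^{l_j}q_j(s,\theta_{-j})\,ds$ and $E_j=\{M_j\ge a_j'\}$. Both depend only on $\theta_{-j}$. On $E_j\cap\{\theta_j\ge a_j\}$ we have $\min(\theta_j,M_j)\ge l_j$. Lemma A.2(iii) and independence then give

$$\sum_j\mathbb E[\mathbf 1_{E_j}I_j]\le4\bar c .$$

Apply Lemma A.1(ii) conditionally on $\theta_{-j}$, with $D(t)=q_j(l_j-t,\theta_{-j})$:

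$$\rho((l_j-\theta_j)_+)\le4\sqrt{I_j\,\mathbb E[1/q_j\mid\theta_{-j}]} .$$

Multiply by $\mathbf 1_{E_j}$, take expectations and sum over $j$. Since $\mathbb P(E_j)=1/2$, Cauchy–Schwarz gives $\sum_j\rho((l_j-\theta_j)_+)\le16B$. With Lemma A.1(i) and (9), we obtain

$$\Lambda^-\le62B+16B=78B .$$

**Step 4: Attachments.** Let $K_k=\int_m^\infty(1-q_k(s,\theta_{-k}))\,ds$. Since $\mathbb P(\theta_k\le m)\ge1/2$, Lemma A.2(iv) gives

$$\mathbb E[\mathbf 1\{M_k\le m\}K_k]\le2\bar c\qquad\text{for each }k .$$

Apply Lemma A.1(ii) conditionally on $\theta_{-k}$, with $D(t)=1-q_k(m+t,\theta_{-k})$. Take square roots and integrate over $\{M_k\le m\}$, an event of probability at least $1/2$. Cauchy–Schwarz gives

$$(\rho_k^+)^2\le128\,\bar c\ \mathbb E\frac{\mathbf 1\{\theta_k>m\ge M_k\}}{1-q_k}.$$

The events on the right are disjoint across $k$, and $(J-1)^2/(1-q_k)\le\sum_{j\ne k}1/q_j$. Summing over $k$ yields $(J-1)^2\sum_k(\rho_k^+)^2\le128B^2$. Hence $\Lambda^+\le23B$, and $\Lambda\le101B$.

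**Step 5: Covariates.** Consider a rule with $\mathbb E c\le b$ and $V(q)<\infty$. By Cauchy–Schwarz over $X$, $(\mathbb E\Lambda)^2\le101^2\,b\,\mathbb E\bar v$. Also $\bar v\ge J^2$ and $V(q)\ge\sigma^2\mathbb E\bar v$. This proves the lower bound.

For the upper bound we may assume $\mathbb E\Lambda<\infty$. Continuity of the utilities gives $\Lambda>0$, so we can use Step 1 with $s(x)=b\Lambda(x)/\mathbb E\Lambda$. The claim follows from (8), $\sigma_j^2\le1/4$ and $V_0\le J^2/4$. □

### B.5 Proof of Corollary 3.5

The median satisfies $e^{-m}\sum_ke^{v_k}=\log2$. Thus $m-\theta_j=g_j-\alpha_j$, where $g_j=\log(1/(e_j\log2))>1/3$. By Lemma A.1(i),

$$2\sqrt{g_j\,\mathbb P(\alpha_j\le0)}\le\rho_j^-\le2\sqrt{g_j}+\rho((-\alpha_j)_+).$$

The last term is a finite constant, so $\rho_j^-\asymp\sqrt{\log(2/e_j)}$.

Next, $\mathbb P(Z_j^+>t)\le e_j\exp(-t)$, so $(\rho_j^+)^2\le2\pi e_j$. Hence $\Lambda^+\le\sqrt{2\pi}\,J=O(\Lambda^-)$, and Theorem 3.4 applies. □

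### B.6 Proof of Proposition 3.6

Take no covariates, $C=I$ and independent fair-coin outcomes. Let $\theta_k=4^k\xi_k+U_k$, with independent $\xi_k\sim\text{Bernoulli}(4^{-k})$ and $U_k\sim\text{Uniform}[0,1]$.

All $\xi_k$ vanish with probability at least $2/3$, so $m\in[0,1]$. Lemma A.1(i) gives $\rho_k^-\le2$ and $\rho_k^+\le4$. Therefore $V^*(1)=O(J^3)$.

In a report-blind dialogue, let $\bar p=\max_jp_j$. Participants with all $\xi_k=0$ collect at least $(\bar p-1)_+$, so $\mathbb E\bar p\le5/2$. Put $\pi_k=\mathbb P(\bar p+1\ge4^k)$. Then $\sum_k4^k\pi_k\le\frac43\mathbb E[\bar p+1]\le5$.

With probability at least $\frac23 4^{-k}$, only $\xi_k$ equals one. Such a participant leaves arm $k$ with probability at most $\pi_k$. Hence

$$\sum_j\mathbb E\frac1{q_j}\ge\frac23(J-1)^2\sum_k\frac1{4^k\pi_k}\ge\frac2{15}(J-1)^2J^2 .\qquad\square$$

### B.7 Proof of Proposition 4.1

**Truthfulness.** Ignoring the extra bonus, the truthful report selects a best item. It also makes the predicted arm optimal for every offer. It therefore earns the largest possible rent plus the full $1/n$, and the extra bonus makes the predicted arm the unique best choice.

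Suppose instead that $\hat r_j\ne r_j$. With positive probability, the safety offer is for arm $j$ and lies strictly between these two numbers. The predicted arm is then strictly suboptimal before the extra bonus is added. So the misreport earns strictly less.

**Unbiasedness.** Given the pilot, the selected candidate is fixed and has positive propensities. Each score therefore has mean $\tau$.

**Concentration.** The pilot averages $\hat c$ and $\hat S$ are unbiased for $\mathbb Ec$ and for $S=\mathbb E[|\varphi|^2\mathbf 1\{R\le L\}]$, where $S$ is computed under the candidate's own propensities. Let $K$ denote constants depending only on $J$ and $C$. For a kept candidate,

$$|\varphi|\le K/q_W,\qquad q_j\ge G(R)/(J\ell). \tag{10}$$

The summands of $\hat S$ are thus at most $K\ell/G(L)^2=O(n^{1/10}\log^5n)$, and those of $\hat c$ are at most $\ell+h$. Let $\mathcal E$ be the event that all these averages are within $1/\ell$ of their means. Since $N\ge\sqrt n$, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E^c)\le n^{-2}$ for large $n$, uniformly over all laws.

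**Budget.** The first candidate has $c\le b/2$, so the selection is well defined for large $n$. On $\mathcal E$, the selected candidate has $\mathbb Ec\le b-1/\ell$. Expected spending is at most

$$Nh+n(b-1/\ell)+(\ell+h)/n+1,$$

which is below $nb$ for large $n$. □

### B.8 Proof of Theorem 4.2

The moment condition makes $1/G(R)$ integrable. The first candidate therefore has finite variance, and $V^*(b)<\infty$.

**Step 1: Candidates approximate the optimum.** We claim that for every $\zeta>0$, some candidate satisfies, under $P$,

$$\mathbb Ec<b,\qquad \mathbb E|\varphi-\tau|^2<V^*(b)+\zeta. \tag{11}$$

Take a nearly optimal rule and mix it with a small weight on the null rule. Call the result $(q',c')$, so that $\mathbb Ec'<b$. Now mix in the safety offer with a sufficiently small rational weight $\gamma>0$. Both operations reduce propensities by at most a factor close to one. The mixture therefore has cost below $b$ and $V<V^*(b)+\zeta$. We keep $\gamma$ fixed and approximate $(q',c')$.

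Fix $x$, and let $u$ be the convex function of Lemma A.2(i) for $(q',c')$. Take a dense sequence $\theta^1,\theta^2,\dots$ in $\mathbb R^J$. The law of offers assigned to $\theta^i$ gives type $\theta$ the utility

$$U_i(\theta)=\mathbb E_{\theta^i}\max\{M(\theta),\theta_A+\Pi\}.$$

By (1), $U_i\le u$, with equality at $\theta^i$. These functions and $u$ are 1-Lipschitz in the maximum norm, so $\max_{i\le k}U_i\to u$ pointwise.

Replace the first $k$ laws by finitely supported rational ones, changing each $U_i$ uniformly by at most $1/k$. This gives finite menus with utilities $u^{(k)}\to u$ and $u^{(k)}\le u+1$. Their propensities $q^{(k)}(\theta)$ are subgradients of $u^{(k)}$, so every limit point is a subgradient of $u$. A convex function is differentiable almost everywhere, and $\theta$ has a density. Hence, almost surely,

$$q^{(k)}\to q',\qquad c^{(k)}=u^{(k)}-q^{(k)}\cdot\theta\to c' .$$

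The costs are dominated by $c'+1+R$. After mixing with the safety offer, the variance terms are dominated by $K/(\gamma G(R))$, whatever the menu. So the conditional cost and the conditional variance terms converge for almost every $x$.

For each $x$, choose the first finite menu, in a fixed enumeration, for which both are within a small tolerance of their limits. This choice is measurable. Keep finitely many of the chosen menus and use the null menu elsewhere. Then approximate the resulting cells, in $P$-measure, by sets from the algebra of rational boxes. The first change does not raise the cost. The second raises it arbitrarily little, because finitely many menus have bounded costs. Both raise the variance arbitrarily little, by the same domination.

Finally, approximate $\mu$ in probability by admissible step functions $f$. The extra term in (3) vanishes by dominated convergence. This proves (11).

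**Step 2: The tail is negligible.** On $\{R>L\}$ we have $\ell\le20\log R$. By (10), for every kept candidate and every $Q\in\mathcal N_\delta(P)$ with $\delta\le1$,

$$\mathbb E_Q[|\varphi|^2\mathbf 1\{R>L\}]\le K\,\mathbb E_P[(1+R)\log^3(e+R)\,\mathbf 1\{R>L\}]=:\eta_n\to0. \tag{12}$$

Similarly, $\mathbb E_Q|\varphi|^2\le K\ell\,\mathbb E_P[1/G(R)]=O(\ell)$.

**Step 3: Selection.** Fix a candidate satisfying (11). Under $Q\in\mathcal N_\delta(P)$, its cost is at most $(1+\delta)\mathbb E_Pc$, which is below $b$ for small $\delta$. Its variance is at most

$$\mathbb E_Q|\varphi-\tau(P)|^2\le(1+\delta)(V^*(b)+\zeta).$$

For large $n$ it is kept, and on $\mathcal E$ it meets the constraint on $\hat c$.

The variance of any kept candidate equals $S-|\tau(Q)|^2$ plus a tail term in $[0,\eta_n]$. On $\mathcal E$, the selected candidate therefore has variance at most

$$(1+\delta)(V^*(b)+\zeta)+2/\ell+\eta_n. \tag{13}$$

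The event $\mathcal E^c$ adds $O(\ell n^{-2})$ to the expected variance. Given the pilot, $\hat\tau$ averages $n-N$ i.i.d. unbiased scores. Letting $n\to\infty$, then $\delta\to0$, then $\zeta\to0$ gives the upper bound. Theorem 3.1 and Proposition 4.1 give the reverse inequality. □

### B.9 Proof of Theorem 4.3

Condition on a pilot in $\mathcal E$. The selected candidate defines a rule of cost at most $b$, so its variance is at least $V^*(b)$ by (3). By (13) with $\delta=0$ and arbitrary $\zeta$, this variance tends to $V^*(b)$, uniformly on $\mathcal E$.

On $\{R\le L\}$, (10) gives $|\varphi|=o(\sqrt n)$. The rest of the second moment vanishes by (12). Thus Lindeberg's condition holds, which proves asymptotic normality.

For $\hat V$, split the average of $\varphi^2$ in the same way. The part on $\{R\le L\}$ has bounded mean and summands of size $o(n)$, so it concentrates by Chebyshev's inequality. The other part vanishes in probability by Markov's inequality. Since $\hat\tau\to\tau$ in probability and $\mathbb P(\mathcal E)\to1$, we obtain $\hat V\to V^*(b)$. Coverage follows from Slutsky's lemma. □
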